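# Visible and invisible topological domains in network models of Hi-C data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Topologically associating domains (TADs) are often called from Hi-C data by fitting contiguous blocks of constant density on a constant background, although contacts decay with genomic distance. We ask which domains such a fit can see, and answer the question for the network likelihood of Wang, Sarkar, Ursu, Kundaje and Bickel. Suppose that a chromosome has $n$ bins, that contact probabilities fall as the inverse of distance, and that they are $\rho$ times higher within domains than between them. If there are no domains, the likelihood divides the chromosome into false ones of length $C\sqrt n$, with $C$ explicit. True domains are recovered when their lengths lie between $n^{1/(1+\rho)}$ and $n^{1/2}$. Both exponents are sharp, and neither depends on the sequencing depth. Applying the method recursively leaves infinitely many bands of lengths that are missed at every level, and we determine these bands. We also treat a fixed number of blocks, other decay exponents, and thresholded noiseless data with arbitrary decay curves.

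## 1. Introduction

Chromosomes fold into contiguous stretches whose loci meet one another more often than they meet loci outside. These stretches are called topologically associating domains, or TADs (Dixon et al., 2012). They are inferred from Hi-C experiments, which count contacts between pairs of genomic bins. The strongest pattern in these counts is their decay with the distance $d$ between bins. Lieberman-Aiden et al. (2009) measured a decay close to $1/d$ at megabase distances.

Several TAD callers nevertheless fit a matrix that is constant on diagonal blocks and constant elsewhere. Lévy-Leduc et al. (2014) do so by dynamic programming, and Brault et al. (2017) proved that the least squares version is consistent without a penalty. Wang et al. (2019) threshold the counts to obtain a network and maximize a Bernoulli block likelihood with an algorithm called LP-OPT. They repeat the fit inside each called domain to find nested ones. The theory in both papers assumes a fixed number of domains and a mean that is truly constant on blocks. Wang et al. regard this as an approximation, and use two decay curves $f>g$ only in a test applied after the fit. To our knowledge, the fit itself has not been analyzed under such curves.

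There is reason to expect a preferred scale. Called TAD sizes vary with the caller and the bin size (Zufferey et al., 2018), and a misspecified decay term can be reported as structure (Papamichalis and Ruane, 2025). In network analysis, modularity finds communities in lattices (Guimerà et al., 2004) and merges communities below a resolution limit (Fortunato and Barthélemy, 2007). Schaub et al. (2012) described the opposite effect, a field-of-view limit above which elongated communities are split. These are the closest precedents for the two limits found here.

In this paper, we determine which domains the likelihood of Wang et al. recovers when contacts decay. Our contributions are as follows. i) Under $1/d$ decay without domains, we find the length of the false domains, including its constant. ii) We find the sharp range of lengths for which true domains are recovered, with the number of domains growing polynomially. iii) We show that the nested procedure alternates between success and complete failure as the domains get shorter. iv) We show that fixing the number of blocks or changing the decay exponent does not remove the problem. v) For thresholded noiseless data, we show that the visible lengths span only a bounded factor, at a scale set by the threshold.

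Section 2 describes the model and the estimator. Section 3 states the results, and Section 4 discusses their scope. Proofs are in Appendix A.

## 2. Methods

### 2.1 Model description

The positions $1,\dots,n$ are partitioned into intervals, the true domains. We write $T(i)$ for the domain containing $i$. We observe a symmetric adjacency matrix $A$ with zero diagonal.

**Assumption 2.1.** The entries $A_{ij}$, $i<j$, are independent Bernoulli variables. Their mean is $f(j-i)$ if $T(i)=T(j)$ and $g(j-i)$ otherwise. The functions $f$ and $g$ do not depend on $n$, and
$$f(d)=\frac{\lambda}{d}+O(d^{-2}),\qquad g(d)=\frac{\lambda}{\rho d}+O(d^{-2}),\qquad \lambda>0,\ \rho>1 .$$

For example, the read counts may be Poisson with means $\lambda/d$ and $\lambda/(\rho d)$, with $A_{ij}$ recording whether a read was seen. Thus $\lambda$ measures depth and $\rho$ is the enrichment within domains. We put
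$$c_f=\lim_{\ell\to\infty}\Big(\lambda^{-1}\sum_{d\le \ell}f(d)-\log \ell\Big).$$

We compare intervals by the Jaccard index $J(I,T)=|I\cap T|/|I\cup T|$. The *recovery score* of a collection $\mathcal C$ of intervals is
$$\operatorname{rec}(\mathcal C)=\sum_T\frac{|T|}{n}\max_{I\in\mathcal C}J(I,T),$$
where the sum runs over the true domains. This score does not penalize false calls.

### 2.2 Parameter estimation

A *window* is an interval $W$ of $N$ positions. A *configuration* $X$ is a partition of $W$ into intervals, which we call blocks. Blocks of length at least two are the called domains, and singletons are positions left in the background.

Let $S(I)$ be the number of edges inside $I$, and let $P(I)=\binom{|I|}{2}$. Let $S_0$ and $P_0$ count the edges and pairs of $W$ that lie in no block. The model of Wang et al. gives each block its own edge probability and gives all other pairs a probability $\beta$. After the block probabilities are maximized out, the log likelihood is a function of $\beta$ alone plus
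$$\sum_{I\in X}G_\beta(I),\qquad G_\beta(I)=P(I)\,KL\Big(\frac{S(I)}{P(I)}\,\Big\Vert\,\beta\Big).\tag{2.1}$$
Here $KL$ is the Bernoulli divergence, and $G_\beta=0$ on singletons.

A *maximum likelihood configuration* maximizes the likelihood jointly with $\beta$. LP-OPT alternates between maximizing (2.1) and setting $\beta$ equal to $\hat\beta(X)=S_0/P_0$.

As in the main theorem of Wang et al., every position may be a boundary. They bound the number of called domains by $K$ and advise raising $K$ until the number of calls saturates. We therefore leave this bound inactive, except in Theorem 3.4. Their linear program then has an interval constraint matrix, so its vertices are configurations.

We call $X$ a *fit* on $W$ if it maximizes (2.1) for some $\beta$ with
$$1\le N\beta\le(\log N)^{3/2}.\tag{2.2}$$
This notion covers both the estimator and the algorithm. Throughout, "w.h.p." means with probability tending to one as $n\to\infty$.

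**Lemma 2.2.** Under Assumption 2.1, fix $\eta>0$. W.h.p. the following holds on every window with $N\ge n^\eta$. Every maximum likelihood configuration is a fit, and so is every iterate of LP-OPT started from the edge density of the window.

## 3. Results

Assumption 2.1 is in force in Theorems 3.1–3.4. The window is the whole chromosome unless stated otherwise.

### 3.1 Chromosomes without domains

**Theorem 3.1.** Suppose there are no boundaries, so that $\mathbb E A_{ij}=f(|i-j|)$ for all $i\neq j$. Let $X$ be a maximum likelihood configuration, or any iterate after the first of LP-OPT started from the edge density. W.h.p., all but $o(n)$ positions lie in called domains of length
$$(1+o(1))\,e^{(1-c_f)/2}\sqrt n .$$

For $f(d)=\lambda/d$ this length is about $1.24\sqrt n$. In base pairs it is, up to a constant, the geometric mean of the bin size and the chromosome length. For 10 kb bins on a 100 Mb chromosome the formula gives about 1.2 Mb. Calls of a biologically plausible size are therefore not in themselves evidence of domains.

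### 3.2 A single level

**Theorem 3.2.** W.h.p., the following statements hold for every fit $X$.

(a) Fix $\varepsilon>0$. If every true domain has length between $n^{1/(1+\rho)+\varepsilon}$ and $n^{1/2-\varepsilon}$, then $\operatorname{rec}(X)\ge1-n^{-c}$ for a constant $c>0$.

(b) Fix $0<y<1$, and suppose the true lengths are $n^{y+o(1)}$ uniformly. Then all but $o(n)$ positions lie in called domains of length $n^{x(y)+o(1)}$, where
$$x(y)=\begin{cases}\tfrac12\big(1-(\rho-1)y\big), & y\le 1/(1+\rho),\\ y, & 1/(1+\rho)\le y\le 1/2,\\ \tfrac12, & y\ge 1/2.\end{cases}$$
In particular, $\operatorname{rec}(X)=o(1)$ if $y<1/(1+\rho)$ or $y>1/2$.

We make three remarks.

1. The proof splits the likelihood into a sum over positions. Consider a position whose block has length $e^a$, of which $e^b$ lies in its own domain. It accounts for about $\lambda\{b+(a-b)/\rho\}$ edges of the block, and each is worth about $\log n-a$. The true value $a=b=y\log n$ maximizes this product exactly in the stated range.

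2. Domains that are too short are merged, and domains that are too long are cut up. Greater enrichment lowers the first limit and leaves the second unchanged. The depth $\lambda$ affects neither.

3. The data do identify the missed domains. Take $h=\lfloor n^{y/2}\rfloor$ and count the edges between the $h$ positions on the two sides of a cut, as in the insulation score of Crane et al. (2015). By Lemma A.1, the count is $(2\log 2+o(1))\lambda h$ when no boundary is within distance $h$, and $1/\rho$ of this at a boundary. This locates every boundary to within $h$, for every $y$.

### 3.3 Nested levels

One might hope that short domains, once merged, would be separated at a later level. Let level 1 be a fit on the whole chromosome. Let level $j+1$ consist of a fit on each domain called at level $j$, using the same matrix $A$. Let $\mathcal H$ collect the calls from all levels. On windows shorter than $n^{y/2}$ the calls may be arbitrary.

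**Theorem 3.3.** Fix $0<y<1$, and suppose the true lengths are $n^{y+o(1)}$ uniformly. Let $j\ge0$ be the unique integer for which
$$\tau=2^{-j}\Big(\frac1y+\rho-1\Big)\in(\rho,2\rho].$$

(a) If $\rho+1<\tau<2\rho$, then the calls at level $j+1$ have recovery score $1-o(1)$ w.h.p.

(b) If $\rho<\tau<\rho+1$, then $\operatorname{rec}(\mathcal H)=o(1)$ w.h.p.

In case (b), the procedure passes in one step from blocks much longer than the domains to blocks much shorter. For twofold enrichment, $\rho=2$, the pattern is as follows.

| $y$ | $(\frac12,1)$ | $(\frac13,\frac12)$ | $(\frac15,\frac13)$ | $(\frac17,\frac15)$ | $(\frac1{11},\frac17)$ | $(\frac1{15},\frac1{11})$ |
|---|---|---|---|---|---|---|
| Recovered at | no level | level 1 | no level | level 2 | no level | level 3 |

Recovery is not monotone in the enrichment either. Domains of length $n^{1/6}$ are found when $\rho=2$, missed at every level when $\rho=4$, and found again when $\rho=6$.

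### 3.4 Choice of $K$, decay exponent and threshold

We first take the number of domains and the bound $K$ to be fixed, as in the existing theory.

**Theorem 3.4.** Suppose the number of true domains is bounded. Fix $K\ge3$, and maximize the likelihood over configurations with at most $K$ called domains. W.h.p. the maximizer has $K$ called domains, each of length $(1+o(1))n/K$.

The limit does not depend on the true boundaries, even if $K$ is the true number of domains.

Next, we show that among decaying power laws, only $1/d$ lets a single fit return domains of intermediate polynomial length.

**Theorem 3.5.** Suppose the $A_{ij}$, $i<j$, are independent, with $c_1|i-j|^{-\gamma}\le\mathbb P(A_{ij}=1)\le c_2|i-j|^{-\gamma}$ for constants $c_1,c_2>0$. Let $X$ be a maximum likelihood configuration.

(a) If $0<\gamma<1$ and $0<\varepsilon<1$, then w.h.p. all but $o(n)$ positions lie in called domains longer than $n^{1-\varepsilon}$.

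(b) If $\gamma>1$, there is a constant $C$ such that w.h.p. no called domain is longer than $(\log n)^C$.

Finally, we consider deep data thresholded at a high quantile $q$, and idealize the counts as noiseless. For any decreasing curves $f>g$, thresholding then gives integers $w\ge w'$ with
$$A_{ij}=1\iff 0<|i-j|\le\begin{cases}w,&T(i)=T(j),\\ w',&T(i)\ne T(j).\end{cases}\tag{3.1}$$
Put $\ell_*=\tfrac12 w\log(n/w)$.

**Theorem 3.6.** Let $A$ be given by (3.1), with all true domains of length $L$. Suppose that $w\to\infty$, $n/w\to\infty$, $w'/w\to r\in(0,0.89]$ and $L/\ell_*\to x\in(0,\infty)$. Let $X$ be a maximum likelihood configuration. Then $\operatorname{rec}(X)\to1$ if
$$\frac{r^2}{2\log 2}<x<\frac1{\log2}.$$
If $x$ lies outside the closure of this interval, then $\limsup\operatorname{rec}(X)<1$.

The visible lengths thus span a factor $2/r^2$, which is eight for $1/d$ decay with twofold enrichment. Their scale is set by the tuning parameters, since $w\sim(1-q)n/2$.

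Wang et al. use windows of 300 bins of 10 kb and $q=0.9$, for which $\ell_*$ is about 230 kb. They report median lengths of 210 kb for cell-type specific TADs and 290 kb for conserved ones. As $\log(n/w)$ is only about 3 here, this comparison gives an order of magnitude at best. It does not show that their domains are spurious.

## 4. Discussion

Under distance decay, a block likelihood with no penalty and no resolution parameter still selects a scale. The length of the window acts as the missing parameter. In the $1/d$ model, domains of length $L$ are visible in windows of length between $L^2$ and $L^{1+\rho}$. This supports the use of moving windows and suggests trying several lengths, because recursion alone can step over the right range.

Our results have several limits. The true domains tile the chromosome, the edges are independent or deterministic, and boundaries are not restricted to CTCF binding sites. Theorem 3.3 keeps one adjacency matrix, whereas Wang et al. choose a new threshold at each level in their data analysis. We have not analyzed their post-processing test. It may remove false domains, but it only deletes calls, so it cannot restore missed ones. We also leave open recovery at the endpoints of the visible ranges.

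## Appendix A: Proofs

### A.1 Expansion of the likelihood

We begin with two deterministic facts. For $0\le S\le P$,
$$(P-S)\log(1-S/P)=-S+\xi,\qquad 0\le\xi\le S^2/P\le S.\tag{A.1}$$
For the second, let $d_{\max}$ be the largest degree, and let the longest block of $X$ have length $m<N$. Every background edge has an endpoint outside that block, so $S_0\le(N-m)d_{\max}$. Also $P_0=(N^2-\sum_I|I|^2)/2\ge N(N-m)/2$. Hence
$$\hat\beta(X)\le 2d_{\max}/N.\tag{A.2}$$

In Sections A.1–A.3 we work under Assumption 2.1, on a window with $N\ge n^\eta$. Put $\Lambda=\log N$, $\theta=1/\rho$ and $\kappa=c_f-1$. All error terms are uniform in the window, the configuration and $\beta$. For a position $i$ in a block $I$ of length $\ell$, define
$$a_i=\log \ell,\qquad b_i=\log|I\cap T(i)|,\qquad t_i=\log|T(i)|,\qquad z_i=\theta a_i+(1-\theta)b_i+\kappa .$$
Note that $0\le b_i\le\min(a_i,t_i)$.

**Lemma A.1.** W.h.p., $d_{\max}=O(\log n)$, and every interval $I$ of length $\ell$ that meets $k$ true domains satisfies
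$$S(I)=\lambda\sum_{i\in I}z_i+O\big(\sqrt\ell\log n+\min(\ell,k\log n)\big).\tag{A.3}$$
On the same event,
$$S(I)=\lambda\sum_{i\in I}\{\theta a_i+(1-\theta)b_i\}+O(\ell\Lambda^{2/3}).\tag{A.4}$$

*Proof.* If $p(d)=\mu/d+O(d^{-2})$, then
$$m_p(\ell):=\sum_{d<\ell}(\ell-d)p(d)=\ell(\mu\log\ell+k_p)+O(\log2\ell).$$
The constant $k_p$ is linear in $p$, and $k_f=\lambda\kappa$. Suppose the true boundaries divide $I$ into pieces of lengths $\ell_1,\dots,\ell_k$. Then
$$\mathbb ES(I)=m_g(\ell)+\sum_j m_{f-g}(\ell_j)=\lambda\sum_{i\in I} z_i+O\Big(\sum_j\log2\ell_j\Big).$$
This mean is $O(\ell\log n)$, and the expected degrees are $O(\log n)$. Bernstein's inequality and a union bound give (A.3) and the degree bound.

For $\ell\ge\Lambda^{2/3}$, (A.4) follows from (A.3). For smaller $\ell$ it follows from $S(I)\le\ell^2$. ∎

We work on this event from now on. Put $B=\log(2\lambda/\beta)$, so that $B=\Lambda+O(\log\Lambda)$ under (2.2). Define
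$$\psi(a,b)=\{\theta a+(1-\theta)b\}(\Lambda-a),\qquad \Psi(z,a)=z(B+\log z-1-a).$$
Given a fixed $\delta\in(0,1/4]$, call a block *regular* if $N^\delta\le\ell\le N^{1-\delta}$.

**Lemma A.2.** Let $\beta$ satisfy (2.2). Every block satisfies
$$G_\beta(I)=\lambda\sum_{i\in I}\psi(a_i,b_i)+O(\ell\Lambda^{5/3}).\tag{A.5}$$
If $I$ is regular and all true domains have length at least $N^\delta$, then
$$G_\beta(I)\le\lambda\sum_{i\in I}\Psi(z_i,a_i)+O(\ell N^{-\delta/3}).\tag{A.6}$$
Equality holds in (A.6), up to the error term, if $I$ lies within one true domain.

*Proof.* Both main terms of (A.5) vanish for a singleton. Let $\ell\ge2$, $a=\log\ell$ and $S=S(I)$. By (A.1),
$$G_\beta(I)=S\Big(\log\frac{2S}{\beta(\ell-1)}-a-1\Big)+\xi+O(\beta\ell^2).\tag{A.7}$$
The degree bound gives $S=O(\ell\Lambda)$. With (2.2), the right side of (A.7) is therefore $S(\Lambda-a)+O(\ell\Lambda^{3/2})$. Now (A.4) gives (A.5).

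For a regular block, $\xi=O(\Lambda^2)$ and $\beta\ell^2\le\ell N^{-\delta}\Lambda^{3/2}$. Replacing $\ell-1$ by $\ell$ in (A.7) costs $O(\Lambda)$. Hence
$$G_\beta(I)=\lambda\ell\,\Psi\big(S/(\lambda\ell),a\big)+O(\ell N^{-\delta/3}).$$
The block meets at most $2+\ell N^{-\delta}$ domains. By (A.3), $S/(\lambda\ell)$ differs from the average $\bar z$ of the $z_i$ by $O(\Lambda N^{-\delta/2})$. Every $z_i$ is of order $\Lambda$, because $z_i\ge\theta a+\kappa$, and $\partial_z\Psi=O(\Lambda)$ in this range. We may therefore replace $S/(\lambda\ell)$ by $\bar z$.

Since $\Psi$ is convex in $z$, Jensen's inequality gives (A.6). If $I$ lies within one domain, the $z_i$ are all equal. ∎

*Proof of Lemma 2.2.* By (A.5), every fit maximizes $\sum_i\psi(a_i,b_i)$ up to $O(N\Lambda^{5/3})$. The same is true of a maximum likelihood configuration. Indeed, up to a constant, the log likelihood maximized over $\beta$ equals
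$$\sum_{I\in X}G_{1/N}(I)+P_0\,KL(\hat\beta(X)\Vert 1/N).$$
The last term is $O(N\Lambda\log\Lambda)$ by (A.2), and is absent if $P_0=0$.

Let $X$ be any such near maximizer. A tiling by blocks of length about $\sqrt N$ has $\sum_i\psi\ge(\theta/4-o(1))N\Lambda^2$. Since $\psi(a,b)\le\Lambda(\Lambda-a)$, it follows that $X$ has $\sum_i(\Lambda-a_i)\ge\theta N\Lambda/5$. Apply (A.4) to $W$ and to each block, noting that $b_i$ can only increase when the block is replaced by $W$. This gives
$$S_0\ge\lambda\theta\sum_i(\Lambda-a_i)-O(N\Lambda^{2/3})\ge cN\Lambda .$$
Together with (A.2), this shows that $\hat\beta(X)$ is of order $\Lambda/N$, so it satisfies (2.2).

A maximum likelihood configuration maximizes (2.1) at its own $\hat\beta$, so it is a fit. The edge density is also of order $\Lambda/N$, by (A.4). The claim about the iterates follows by induction. ∎

### A.2 Proof of Theorem 3.1

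Here $N=n$ and $b_i=a_i$. Take $\delta=1/4$ and put $\Phi(a)=\Psi(a+\kappa,a)$. On $[\Lambda/4,3\Lambda/4]$,
$$\Phi'(a)=B+\log(a+\kappa)-2a-\kappa,\qquad -2\le\Phi''(a)\le-1 .$$
So $\Phi$ has a unique maximizer $a_\beta=\Lambda/2+O(\log\Lambda)$ there, and $\Phi(a_\beta)=\Lambda^2/4+O(\Lambda\log\Lambda)$. Every block of length $\ell=e^a$ satisfies
$$G_\beta(I)\le\lambda\ell\big\{\Phi(a_\beta)-\tfrac12(a-a_\beta)^2+O(n^{-1/12})\big\}.$$
For regular blocks this follows from (A.6). For the others it follows from (A.5), since $\psi(a,a)=\Lambda^2/4-(a-\Lambda/2)^2$ and $|a-\Lambda/2|\ge\Lambda/4$.

By the equality case of Lemma A.2, a tiling by blocks of length $\lfloor e^{a_\beta}\rfloor$ and one remainder has value at least $\lambda n\{\Phi(a_\beta)-O(n^{-1/12})\}$. Every fit therefore satisfies
$$\frac1n\sum_i(a_i-a_\beta)^2=O(n^{-1/12}).\tag{A.8}$$

In particular, every fit has $\sum_ia_i\sim n\Lambda/2$ and longest block $o(n)$. By (A.4) it has $S_0\sim\lambda n\Lambda/2$, while $P_0\sim n^2/2$. Thus $\hat\beta\sim\lambda\Lambda/n$ for every fit.

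Each configuration in the theorem maximizes (2.1) at such a value of $\beta$, so $B=\Lambda-\log(\Lambda/2)+o(1)$. The equation $\Phi'(a_\beta)=0$ becomes $2a_\beta=\Lambda-\kappa+o(1)$. The theorem follows from (A.8) and Markov's inequality. ∎

### A.3 Proofs of Theorems 3.2–3.4

The next lemma holds on all windows at once, which lets us apply it to windows chosen from the data. For $\Lambda,t>0$, let $a^*(\Lambda,t)$ be the median of the three numbers
$$\tfrac12\{\Lambda-(\rho-1)t\},\qquad t,\qquad \tfrac12\Lambda .$$
This function is continuous and homogeneous of degree one, and $x(y)=a^*(1,y)$.

**Lemma A.3.** Let $X$ be a fit on a window with $N\ge n^\eta$, and let $X(i)$ be the block containing $i$.

(a) If all true lengths lie in $[N^{1/(1+\rho)+\varepsilon},N^{1/2-\varepsilon}]$, then $N^{-1}\sum_iJ(X(i),T(i))\ge1-N^{-c}$ for large $n$.

(b) If all true lengths are $n^{y+o(1)}$, then $N^{-1}\sum_i\{a_i-a^*(\Lambda,y\log n)\}^2=o(\Lambda^2)$.

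*Proof.* For $0\le a\le\Lambda$, put $h_t(a)=\psi(a,\min(a,t))$. Then
$$\psi(a,b)=h_t(a)-(1-\theta)\{\min(a,t)-b\}(\Lambda-a).\tag{A.9}$$

(a) Fix a position and drop its subscript. Put
$$\Delta=a+t-2b=|a-t|+2\{\min(a,t)-b\}.$$
On the whole chromosome, the average of $\Delta$ is the variation of information between the two partitions (Meilă, 2007). The assumption on the lengths gives
$$h_t(t)-h_t(a)=(t-a)(\Lambda-t-a)\ge\varepsilon\Lambda(t-a)\qquad(a\le t),$$
$$h_t(t)-h_t(a)=(a-t)\{t-\theta(\Lambda-a)\}\ge\varepsilon\Lambda(a-t)\qquad(a\ge t).$$
If $a\le3\Lambda/4$, the factor $\Lambda-a$ in (A.9) is at least $\Lambda/4$. If $a>3\Lambda/4$, then $|a-t|\ge\Lambda/4\ge\Delta/6$. In both cases, for a constant $c_0>0$,
$$\psi(a,b)\le\psi(t,t)-c_0\Lambda\Delta.\tag{A.10}$$

With $z=\theta a+(1-\theta)b+\kappa$, we have
$$\Psi(z,a)-\psi(a,b)=z(B-\Lambda+\log z-1)+\kappa(\Lambda-a).$$
For $1\le z\le2\Lambda$, the right side is $O(\Lambda\log\Lambda)$, and its partial derivatives in $z$ and $a$ are $O(\log\Lambda)$. Moreover, $|a-t|\le\Delta$ and $|z-t-\kappa|\le\Delta$.

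Take $\delta=1/(2+2\rho)$. We claim that every block satisfies
$$G_\beta(I)\le\lambda\sum_{i\in I}\big\{\Psi(t_i+\kappa,t_i)-\tfrac12c_0\Lambda\Delta_i+O(N^{-\delta/3})\big\}.$$
For regular blocks, combine (A.6), (A.10) and the derivative bound. For the other blocks, $\Delta_i\ge|a_i-t_i|\ge\delta\Lambda$. The loss in (A.10) is then of order $\Lambda^2$, and half of it absorbs the errors $O(\Lambda^{5/3})$ from (A.5) and $O(\Lambda\log\Lambda)$ from above.

Now consider the true partition restricted to $W$. Its complete domains are regular, and its truncated domains contain at most $2\sqrt N$ positions. Its value is therefore at least $\lambda\sum_i\Psi(t_i+\kappa,t_i)-O(N^{1-\delta/3})$. Since $X$ does at least as well, $N^{-1}\sum_i\Delta_i=O(N^{-\delta/3})$. Finally,
$$J(X(i),T(i))=\big(e^{a_i-b_i}+e^{t_i-b_i}-1\big)^{-1}\ge e^{-\Delta_i}\ge1-\Delta_i .$$

(b) Put $t=y\log n$. The function $h_t$ is the minimum of $a(\Lambda-a)$ and $\theta\{a+(\rho-1)t\}(\Lambda-a)$. So $h_t(a)+\theta a^2$ is concave, and $h_t$ is maximized at $a^*=a^*(\Lambda,t)$. By (A.9),
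$$\psi(a_i,b_i)\le h_t(a^*)-\theta(a_i-a^*)^2+o(\Lambda^2).$$

For comparison, tile $W$ by blocks of length $\lceil e^{a^*}\rceil$ and one remainder of length $O(\sqrt N)$. Let $L_{\min}$ be the shortest true length. The common refinement of this tiling and the true partition has $k\le4N/\min(e^{a^*},L_{\min})$ pieces. By convexity of $u\log u$, the tiling has
$$N^{-1}\sum_ib_i\ge\log(N/k)\ge\min(a^*,t)-o(\Lambda).$$
It therefore has $\sum_i\psi(a_i,b_i)\ge Nh_t(a^*)-o(N\Lambda^2)$. Comparing it with $X$ through (A.5) proves (b). ∎

We also need a simple observation. Suppose the true lengths are $n^{y+o(1)}$, and fix $\varepsilon>0$. Let $U$ be the union of those intervals of $\mathcal C$ whose lengths lie in $[n^{y-\varepsilon},n^{y+\varepsilon}]$. Such intervals satisfy $|T|J(I,T)\le|U\cap T|$, and all others satisfy $J(I,T)\le n^{-\varepsilon+o(1)}$. Hence
$$\operatorname{rec}(\mathcal C)\le|U|/n+o(1).\tag{A.11}$$

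*Proof of Theorem 3.2.* Apply Lemma A.3 with $N=n$. For (a), use $\operatorname{rec}(X)\ge n^{-1}\sum_iJ(X(i),T(i))$. For (b), use Markov's inequality and (A.11). ∎

*Proof of Theorem 3.3.* Take $\eta=y/2$, and define $u_0=1$ and $u_{k+1}=a^*(u_k,y)$. As long as $u_k/y>1+\rho$, we have $u_{k+1}>y$ and
$$\frac{u_{k+1}}y+\rho-1=\frac12\Big(\frac{u_k}y+\rho-1\Big).$$
It follows that $u_0,\dots,u_j>y$ and $u_j/y=\tau-\rho+1$. By Lemma A.3(b) and induction, for each $k\le j+1$, all but $o(n)$ positions lie in blocks of level $k$ with length $n^{u_k+o(1)}$. Here level 0 is the whole chromosome.

In case (a), $2<u_j/y<1+\rho$. Lemma A.3(a) then applies to each of these blocks of level $j$, and summing over them proves the claim.

In case (b), $1<u_j/y<2$, so $u_{j+1}=u_j/2<y$. Later levels only shorten the blocks. For small $\varepsilon$, the set $U$ formed from $\mathcal H$ therefore has $o(n)$ positions, and (A.11) applies. ∎

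*Proof of Theorem 3.4.* Let the called domains have lengths $x_1n,\dots,x_Kn$, with zeros allowed, and put $u=1-\sum_kx_k$. Let $R$ range over the called domains and the background. Put $\sigma_R=S_R/(\lambda n\Lambda)$ and $\pi_R=2P_R/n^2$. By (A.1), (A.2) and the degree bound, the maximized log likelihood is a constant plus
$$\lambda n\Lambda\sum_R\sigma_R\log(\sigma_R/\pi_R)+O(\Lambda^2).$$

The number of true domains is bounded, so $\sum_{i\in I}b_i=\ell\log\ell+O(\ell)=\ell\Lambda+O(n)$. By (A.4), uniformly over configurations,
$$(\sigma_k,\pi_k)=(x_k,x_k^2)+o(1),\qquad(\sigma_0,\pi_0)=\Big(u,\,1-\sum_kx_k^2\Big)+o(1).$$
We also have $\sigma_k\le Cx_k$, $x_k^2/2\le\pi_k\le x_k^2$ and $\sigma_0\le C\pi_0$. So terms with small $\pi_R$ are uniformly small, and the sum converges uniformly to the continuous function
$$\sum_kx_k\log\frac1{x_k}+u\log\frac{u}{1-\sum_kx_k^2}.$$

The second term is nonpositive and vanishes at $u=0$. The first is at most $s\log(K/s)$ with $s=1-u$, with equality only if the $x_k$ are equal. This bound increases strictly on $[0,1]$ because $K>e$. The unique maximizer is therefore $x_1=\dots=x_K=1/K$. ∎

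### A.4 Proof of Theorem 3.5

Put $\Lambda=\log n$. The bounds on edge counts below hold w.h.p. for all intervals at once, by Chernoff bounds.

(a) We may assume that $X$ has more than one block. Every cut is crossed by an edge, and $d_{\max}=O(n^{1-\gamma})$. So $\beta=\hat\beta(X)$ lies between $n^{-2}$ and $Cn^{-\gamma}$. Every interval of length $\ell$ has $S\le C(\ell^{2-\gamma}+\Lambda)$, and hence
$$G_\beta(I)\le S\log(1/\beta)+\beta\ell^2\le C\Lambda(\ell^{2-\gamma}+\Lambda).$$
If $n^{1-\varepsilon}\le\ell\le n^{1-\varepsilon/2}$, then $S\ge c\ell^{2-\gamma}$, and (A.1) gives
$$G_\beta(I)\ge S\{\log(S/(P\beta))-1\}\ge c\Lambda\ell^{2-\gamma}.$$

Fix $\zeta>0$, and suppose that blocks of length at most $n^{1-\varepsilon}$ cover at least $\zeta n$ positions. Divide $(1-\varepsilon,1-\varepsilon/2]$ into $k$ equal parts. For some part $(s,s']$, blocks with length in $(n^s,n^{s'}]$ cover at most $n/k$ positions. Removing all blocks of length at most $n^{s'}$ then lowers (2.1) by at most
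$$C\Lambda\,n^{1+s'(1-\gamma)}\{1/k+o(1)\}.$$
The freed positions form at most $n^{1-s'}+1$ runs. We can therefore cover at least $\zeta n/2$ of them by blocks of length $\lfloor\zeta n^{s'}/4\rfloor$. This raises (2.1) by at least $c\zeta^{2-\gamma}\Lambda\,n^{1+s'(1-\gamma)}$. For a large fixed $k$, this contradicts optimality.

(b) The expected degrees are bounded, so $d_{\max}=o(\Lambda)$ w.h.p. By (A.2), $\hat\beta=o(\Lambda/n)$. If the background is empty, set $\hat\beta=0$. Put $\gamma'=\min(\gamma-1,1)/2$ and $\ell_0=\lceil\Lambda^{2/\gamma'}\rceil$.

Suppose a block $I$ has length $\ell\ge\ell_0^2$. Then $c\ell\le S(I)\le C\ell$. Cut $I$ into consecutive pieces of length $\ell_0$ and a remainder. The expected number of edges joining different pieces is at most
$$c_2\ell\sum_dd^{-\gamma}\min(1,d/\ell_0)=O(\ell\ell_0^{-\gamma'}),$$
so their actual number is $O(\ell/\Lambda^2)$.

Before cutting, the pairs in $I$ contribute at most $-S(I)\log\ell+O(\ell)$ to the log likelihood. After cutting, give each piece probability $1/\ell_0$ and the background probability $\max(\hat\beta,n^{-2})$. The old background loses $O(1)$, and the pairs in $I$ now contribute at least
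$$-S(I)\log\ell_0-O(\ell)-o(\Lambda\ell^2/n).$$
Since $\Lambda\ell/n\le\log\ell$, the net gain is at least $(c/2-o(1))\ell\log\ell>0$. This contradicts optimality. ∎

### A.5 Proof of Theorem 3.6

Put $D=\log(n/w)$, $\omega=r^2<0.8$ and $\alpha_*=2w/\ell_*=4/D$. The number of true domains is $K^*=n/L$, which tends to infinity. We write $x$ also for $L/\ell_*$. By (A.1), maximizing the likelihood is the same as minimizing
$$E(X)=\frac1{w\ell_*}\sum_R\Big(S_R\log\frac{\alpha_*P_R}{S_R}-\xi_R\Big),$$
where $R$ ranges over the called domains and the background.

*Step 1: reduction to lengths and cuts.* Put $v_I=|I|/\ell_*$. Call a block *long* if $|I|\ge w\sqrt D$, and *short* otherwise. A long block has $S(I)=w|I|\{1+O(D^{-1/2})\}$. Its term in $E$ is therefore
$$\{1+O(D^{-1/2})\}\,v_I\log v_I+O(D^{-1/2}v_I).$$
Fix a large $V$. Let $\varphi(v)=v\log v$ for $v\le V$, continued by its tangent line beyond $V$. Since $v_I\ge2/\sqrt D$, the term of a long block is at least $\varphi(v_I)-o(v_I)$. The term of a short block is at least $-v_I\log D$.

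By (A.2), $\hat\beta\le4w/n$. So the background term is at least
$$(1-o(1))\frac{DS_0}{w\ell_*}=(1-o(1))\sum_{I\in X}\frac{\partial I}{w^2},$$
where $\partial I$ counts the edges leaving $I$. A short block, including a singleton, has $\partial I\ge w'\min(|I|,w')/2$. Hence $\partial I/w^2\ge c\sqrt D\,v_I$, which outweighs $v_I\log D$.

Regard the two chromosome ends as true boundaries. Call an end of a long block *cheap* if it lies within distance $w$ of a true boundary. Give cheap ends weight $\omega/2$ and other ends weight $1/2$, and let $\chi_I$ be the total weight of the two ends of $I$. Then $\partial I/w^2\ge\chi_I-o(1)$, except for at most two long blocks at the chromosome ends.

For the true partition, $\hat\beta$ is of order $w/(nD)$, and the same calculations give
$$E=K^*\{x\log x+\omega+o(1)\}.\tag{A.12}$$
Likewise, halving every domain gives $K^*\{x\log(x/2)+1+\omega+o(1)\}$. Merging the domains in pairs gives $K^*\{x\log(2x)+\omega/2+o(1)\}$.

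Let $X$ be a minimizer. By convexity, $\varphi(v)\ge-\omega/2-Cv$. Since $\chi_I\ge\omega$ and $E(X)\le CK^*$, there are only $O(K^*)$ long blocks. Thus, for every fixed $Q$,
$$E(X)\ge\sum_{I\text{ long}}\{\varphi(v_I)+\chi_I\}+Q\sum_{I\text{ short}}v_I-o(K^*).\tag{A.13}$$

*Step 2: outside the interval.* Suppose $\operatorname{rec}(X)\to1$ along a subsequence. Then $K^*-o(K^*)$ blocks have $v_I=x+o(1)$, and the remaining blocks have $\sum v_I=o(K^*)$. By (A.13) and $\varphi(v)+\omega\ge-Cv$, we get $E(X)\ge K^*\{x\log x+\omega-o(1)\}$. But halving does strictly better if $x\log2>1$, and pairing does strictly better if $2x\log2<\omega$. This is a contradiction.

*Step 3: inside the interval.* Divide the chromosome into *stretches* at those true boundaries that have a cheap end nearby. Assign each long block to the stretch containing its midpoint. It protrudes by at most $w$ on each side. We trim the protruding parts and count them with the short blocks, which changes the right side of (A.13) by $o(K^*)$.

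Consider a stretch with $j$ domains and $p\ge1$ long blocks. Let $s\ell_*$ be the length these blocks leave uncovered. At most two of their ends are cheap. Take $Q\ge2+\log V$. Since $\varphi$ is convex and $\varphi'\le1+\log V$, the stretch contributes at least
$$p\,\varphi(jx/p)+p-1+\omega+s .$$
We compare this with its share $j(x\log x+\omega)$ of (A.12). If $jx/p>V$, the excess is at least $j+s$ for large $V$. A stretch with no long block also has excess at least $j+s$, for large $Q$. In all other cases the excess is at least $F+s$, where
$$F=jx\log(j/p)+p-1-\omega(j-1).$$

Clearly $F=0$ at $p=j=1$. In every other case $F\ge cj$ for a constant $c>0$:

1. If $j=1$ and $p\ge2$, then $\log_2p\le p-1$ gives $F\ge(p-1)(1-x\log2)$.

2. If $p=1$ and $j\ge2$, then $j\log_2j\ge2(j-1)$ gives $F\ge(j-1)(2x\log2-\omega)$.

3. If $p\ge j\ge2$, use $x<1/\log2$ and $\min_{u>0}(u-\log_2u)>0.91$. They give $F\ge0.91j-1-0.8(j-1)\ge0.01j$.

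4. If $j>p\ge2$, then $x>\omega/(2\log2)$ gives
$$F\ge p-1+\omega\Big\{1+\frac j2\log_2\frac j{4p}\Big\}.$$
For $j\ge16p$ this is at least $\omega j$. The expression in braces is always at least $1-2p/(e\log2)\ge1-1.07p$. So for $j<16p$ we get $F\ge0.144p-0.2\ge j/400$.

Since $X$ is a minimizer, the total excess is at most $o(K^*)$. Hence all but $o(K^*)$ domains form stretches with $p=j=1$, and the uncovered length is $o(n)$. It follows that $\operatorname{rec}(X)\to1$. ∎
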